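# A Short Proof of the Convergence Rates in the Multilevel Main Effects Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Liu, Lam and Cen (2026) for global and local main effects in grouped matrix time series. The estimators, assumptions and rates are theirs, so weak factors, long memory and changes in dynamics are all covered. The proof needs a variance bound for quadratic forms, the Eckart–Young theorem and one exact regression identity. We also show by example that the companion theorem for the global common factors is false as stated, and prove a corrected version by the same method.

*Key words and phrases:* Global and local factors; weak factors; long memory; low-rank approximation; nearest Kronecker product.

## 1 Introduction

Matrix time series often come in groups, such as stock-by-indicator panels from several sectors. Factor models for a single matrix series go back to Wang et al. (2019). Lam and Cen (2024) add time-varying row and column main effects, while Zhang et al. (2023) separate factors shared by all groups from those local to one. Liu, Lam and Cen (2026), hereafter LLC, combine these features in the multilevel main effects matrix factor model (MMEFM). They pool the main effects across groups by averaging projection matrices, a device also used for vector panels by Hu et al. (2025).

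LLC do not single out one main theorem. We take it to be their Theorem 5 on the pooled global main effects, together with Theorems 3 and 4 on which it rests. Theirs is the only proof we know. It uses eight lemmas, which include fourth-order covariance expansions and eigenvalue bounds for squared moment matrices. It then perturbs inverse Gram matrices, and perturbs $T\times T$ projectors row by row.

Our Theorem 1 contains all three results, with four simplifications.

1. Each sample moment is a quadratic form in independent innovations, so one variance bound replaces the covariance expansions.
2. Loading spaces are singular subspaces of unsquared moment matrices. No population counterparts or sample eigenvalue bounds are needed.
3. The regression that removes local effects acts exactly on the *estimated* loading spaces. Decomposing the data along those spaces avoids perturbing any inverse.
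4. The leading eigenvalues of an average of $M$ projectors are at least $1/M$. The pooled series is therefore a bounded linear combination of the group series, and inherits their accuracy at each time point.

The tools are known. The variance bound is classical (Whittle, 1960), and the projection inequality appears in Zhang and Xia (2018) and Luo et al. (2021, Theorem 2). Bai and Ng (2020) simplify one-level factor theory through singular value decompositions and least-squares rotations. From LLC we retain the choice of rotations and the splitting of the refitting error.

LLC's Theorem 8 is the counterpart for the global common factors. Proposition 1 shows that both of its conclusions can fail. One cause is the bias of principal components under heteroskedastic noise; see, among others, Zhang et al. (2022). Theorem 2 is a corrected statement, and Remark 1 lists how it differs from the printed one.

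Section 2 fixes notation, Section 3 recalls the model and estimators, and Section 4 states the results. Proofs are in Appendices A and B.

## 2 Notations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, which are equivalent on matrices of bounded rank. For a matrix $A$, $\sigma(A)$ is its smallest singular value, $A^+$ its Moore–Penrose inverse, and $A^{\otimes2}=AA'$. The projector onto its column space is $P_A$, and $P_A^\perp=I-P_A$. For a loading matrix, $\check A=A(A'A)^{-1/2}$. Let $M_p=I_p-p^{-1}1_p1_p'$, and call $H$ asymptotically orthogonal if $H'H=I+o_P(1)$.

For vectors or matrices $w_1,\dots,w_T$, put $\langle w_t\rangle=T^{-1/2}(w_1,\dots,w_T)$. For $Z$ with $T$ columns and a given $t\in[T]$, put
$$|Z|_t=\|Z\|+\sqrt T\,\|Z_{\cdot t}\|.$$
This norm controls average and pointwise errors together, and $|KZ|_t\le\|K\|\,|Z|_t$. The relation $a\lesssim b$ means $a=O(b)$, or $a=O_P(b)$ for random quantities. The number of groups $M\ge2$ and all ranks are fixed, while $T,p_m,q_m\to\infty$.

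## 3 Model and Estimation

For $m\in[M]$ and $t\in[T]$, we observe the $p_m\times q_m$ matrix
$$Y_t^{(m)}=c_t^{(m)}1_{p_m}1_{q_m}'+a_t^{(m)}1_{q_m}'+1_{p_m}b_t^{(m)\prime}+Q_mG_tJ_m'+R_mF_t^{(m)}C_m'+E_t^{(m)},$$
where
$$a_t^{(m)}=A_{1m}\alpha_t+A_{2m}\alpha_t^{(m)},\qquad b_t^{(m)}=B_{1m}\beta_t+B_{2m}\beta_t^{(m)}.$$
The series $\alpha_t,\alpha_t^{(m)},G_t,F_t^{(m)}$ have sizes $r_1$, $r_2^{(m)}$, $k_r\times k_c$ and $k_r^{(m)}\times k_c^{(m)}$. We state everything about main effects for rows. Transposing the data gives the assumptions, estimators and results for columns.

### 3.1 Identification

Only the following parts of LLC's conditions are needed.

**(IC1)** Every column of $A_{jm},B_{jm},Q_m,J_m,R_m,C_m$ sums to zero.

**(IC2)** $\sum_t\alpha_t\alpha_t^{(m)\prime}=0$ for each $m$.

### 3.2 Estimation

For $U,V$ with orthonormal columns, define
$$L(U,V)=(V'P_U^\perp V)^{-1}(V'-V'UU'),\quad\text{so that}\quad L(U,V)U=0,\quad L(U,V)V=I.\tag{3.1}$$
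In this notation LLC's estimators are as follows.

**1. (Main effects)** Let $\hat a_t^{(m)}=q_m^{-1}M_{p_m}Y_t^{(m)}1_{q_m}$ and $X_m=\langle\hat a_t^{(m)}\rangle$. Then $\hat A_{1m}$ and $\hat A_{2m}$ consist of the leading $r_1$ and $r_2^{(m)}$ orthonormal eigenvectors of
$$\sum_{n\ne m}(X_mX_n')^{\otimes2}\qquad\text{and}\qquad(X_mX_m'P^\perp_{\hat A_{1m}})^{\otimes2}.$$
Put
$$\hat\alpha_t^{(m)}=L(\hat A_{1m},\hat A_{2m})\hat a_t^{(m)},\qquad\hat y_t^{(m)}=\hat a_t^{(m)}-\hat A_{2m}\hat\alpha_t^{(m)},\qquad Z_m=\hat A_{1m}'\langle\hat y_t^{(m)}\rangle.$$
The rows of $\langle\hat\alpha_t\rangle$ are the leading $r_1$ orthonormal eigenvectors of $M^{-1}\sum_mZ_m^+Z_m$. The refitted loading is $\tilde A_{1m}=\langle\hat y_t^{(m)}\rangle\langle\hat\alpha_t\rangle'$.

**2. (Common component)** Let $\check Y_t^{(m)}=M_{p_m}Y_t^{(m)}M_{q_m}$, and let $v_a^{(m)}\in\mathbb R^{p_m}$ and $v_b^{(m)}\in\mathbb R^{q_m}$ be unit vectors. Then $\hat Q_m$ and $\hat R_m$ consist of the leading $k_r$ and $k_r^{(m)}$ eigenvectors of
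$$\sum_{n\ne m}\big(\langle\check Y_t^{(m)}v_b^{(m)}\rangle\langle\check Y_t^{(n)}v_b^{(n)}\rangle'\big)^{\otimes2}\qquad\text{and}\qquad\langle\check Y_t^{(m)}P^\perp_{\hat J_m}\rangle^{\otimes2}.$$
The estimators $\hat J_m,\hat C_m$ are defined symmetrically, using $v_a^{(m)}$ and $\hat Q_m$. Put
$$\check Y_{G,t}^{(m)}=\check Y_t^{(m)}-\hat R_mL(\hat Q_m,\hat R_m)\check Y_t^{(m)}\hat C_m\hat C_m',\qquad Z_{G,m}=\langle\operatorname{vec}(\hat Q_m'\check Y_{G,t}^{(m)}\hat J_m)\rangle.$$
Let $\mathcal K$ return a nearest Kronecker product in Frobenius norm, and fix a reference group $m_0$. The final estimators are given by
$$\langle\operatorname{vec}\hat G_t\rangle=M^{-1}\sum_m\mathcal K(Z_{G,m_0}Z_{G,m}^+)Z_{G,m},\qquad\tilde J_m\otimes\tilde Q_m=\mathcal K\big(\langle\operatorname{vec}\check Y_{G,t}^{(m)}\rangle\langle\operatorname{vec}\hat G_t\rangle^+\big),$$
with the normalization $\|\tilde Q_m\|_F=\|\tilde J_m\|_F$.

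## 4 Assumptions and Theoretical Results

### 4.1 Assumptions

A series is in $\mathcal G_T$ if it equals $\sum_{w\ge0}\psi_j(w)x_{t-w}$ on the $j$th of finitely many time segments. Here $\psi_j(0)=1$ and $\psi_j(w)=w^{d_j-1}l_j(w)$, with $d_j<1/2$ and $l_j(w)$ convergent. The entries of $\{x_t\}$ are i.i.d. and centred, with bounded fourth moments.

Let $R(T,d)$ equal $T^{-1}$, $T^{-1}\log T$ or $T^{4d-2}$ according as $d<1/4$, $d=1/4$ or $d>1/4$. We write $\rho^2=R(T,d_\star)$, where $d_\star$ is the largest memory parameter of the row main effect series (in Theorem 1) or of the common factors (elsewhere).

We keep LLC's labels and omit unused parts of their assumptions.

**(ME1)** All eigenvalues of $A_{1m}'A_{1m}$ are of order $p_m^{\gamma_r}$, and those of $A_{2m}'A_{2m}$ are of order $p_m^{\gamma_r^{(m)}}$, with exponents in $(1/2,1]$.

**(ME2)** The series $\{\alpha_t\}$ and $\{\alpha_t^{(m)}\}$ are in $\mathcal G_T$, and $\{\alpha_t^{(m)}\}$ is independent of $\{\alpha_t^{(n)}\}$ for $m\ne n$.

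**(E1)** $E_t^{(m)}=Q_{e,m}G_{e,t}J_{e,m}'+R_{e,m}F_{e,t}^{(m)}C_{e,m}'+\Sigma_{\epsilon,m}\circ\epsilon_t^{(m)}$. The four error loadings have boundedly many columns, each of bounded $\ell_1$ norm, and $\Sigma_{\epsilon,m}$ has bounded entries. For $m\neq n$, either $Q_{e,m}Q_{e,n}'=0$ or $J_{e,m}J_{e,n}'=0$.

**(E2)** Each of $G_{e,t},F_{e,t}^{(m)},\epsilon_t^{(m)}$ is a scalar linear filter of its own innovation matrices, with coefficients bounded in $\ell_1$. All these innovation entries are independent and centred, with bounded fourth moments. They are independent of the main effect and factor series.

These two assumptions make errors in different groups uncorrelated.

**(F1)** The series $\{\operatorname{vec}G_t\}$ and $\{\operatorname{vec}F_t^{(m)}\}$, $m\in[M]$, are in $\mathcal G_T$ and are pairwise independent.

**(L1)** Each column of $Q_m,R_m$ (resp. $J_m,C_m$) has squared norm of the order of a power of $p_m$ (resp. $q_m$), with exponent in $(1/2,1]$. After normalizing the columns, all singular values are of order one.

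**(S1)** For each main effect or vectorized factor series $w_t$, the eigenvalues of $T^{-1}\sum_t\mathbb E\,w_tw_t'$ are of order one. Also $\sigma(P^\perp_{A_{1m}}\check A_{2m})$, $\sigma(P^\perp_{Q_m}\check R_m)$ and $\sigma(P^\perp_{J_m}\check C_m)$ are bounded away from zero.

### 4.2 Rate of convergence for estimators

Let $\nu_m=p_m^{\gamma_r^{(m)}-\gamma_r}$, $\bar\nu_m=\max_{n\ne m}\nu_n$ and $\nu_\star=1\vee\max_n\nu_n$.

**(R1)** For each $m$, $p_m/q_m=o\big(p_m^{\gamma_r}\wedge p_m^{\gamma_r^{(m)}}\big)$ and $\rho^2(\nu_m\vee\nu_m^{-1})(1\vee\bar\nu_m)\to0$.

The rates in LLC's Theorems 3–5 are
$$\eta_{1m}=\rho^2\nu_m\bar\nu_m+\frac{p_m^{1-\gamma_r}}{Tq_m}(1\vee\bar\nu_m),\qquad\eta_{2m}=\frac{\rho^2\bar\nu_m}{\nu_m}+\frac{p_m^{1-\gamma_r}}{Tq_m}\frac{\nu_\star}{\nu_m^2}+\frac{p_m^{1-2\gamma_r^{(m)}}}{q_m^2},$$
$$\eta_{3m}=\frac1{p_m^{\gamma_r^{(m)}}q_m}+\frac{\rho^2\bar\nu_m}{1\wedge\nu_m}+\frac{p_m^{1-\gamma_r^{(m)}}}{Tq_m}\frac{\nu_\star}{1\wedge\nu_m},\qquad\eta_\alpha=\max_m\nu_m\eta_{3m}.$$

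**Theorem 1 (Consistency of main effect estimators).** *Assume (IC1), (IC2), (ME1), (ME2), (E1), (E2), (S1) and (R1), and let $\Gamma=T^{-1}\sum_t\alpha_t\alpha_t'$. There are asymptotically orthogonal $H_{1m},H_{2m},H_\alpha$ such that the following hold for each $m$ and $t$.*

*(a) Initial global loadings:*
$$\|\hat A_{1m}-\check A_{1m}H_{1m}\|_F^2=O_P(\eta_{1m}).$$

*(b) Local loadings and series:*
$$\|\hat A_{2m}-\check A_{2m}H_{2m}\|_F^2=O_P(\eta_{2m}),\qquad p_m^{-\gamma_r^{(m)}}\big\|\hat\alpha_t^{(m)}-H_{2m}^{-1}(A_{2m}'A_{2m})^{1/2}\alpha_t^{(m)}\big\|^2=O_P(\eta_{3m}).$$

*(c) Global series and refitted loadings:*
$$\|\hat\alpha_t-H_\alpha^{-1}\Gamma^{-1/2}\alpha_t\|^2=O_P(\eta_\alpha),$$
$$p_m^{-\gamma_r}\|\tilde A_{1m}-A_{1m}\Gamma^{1/2}H_\alpha\|_F^2=O_P\Big(\eta_{1m}+\Big\{\frac{p_m^{1-\gamma_r}}{q_m}+\rho^2(1\vee\nu_m)\bar\nu_m\Big\}\eta_\alpha\Big).$$

For the common component, put
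$$g_m=\|Q_m\|\|J_m\|,\qquad f_m=\|R_m\|\|C_m\|,\qquad S_m=\sigma^2(Q_m)\sigma^2(J_m),$$
and $s_{Q,m}=\|Q_m'v_a^{(m)}\|$, $s_{J,m}=\|J_m'v_b^{(m)}\|$. As in LLC's proof, the directions $v_a^{(m)},v_b^{(m)}$ are treated as non-random.

**(L2)** $|v_b^{(m)\prime}J_mJ_n'v_b^{(n)}|\gtrsim s_{J,m}s_{J,n}$ and $|v_a^{(m)\prime}Q_mQ_n'v_a^{(n)}|\gtrsim s_{Q,m}s_{Q,n}$.

**(R2)** $f_m^2+p_m\lesssim\|Q_m\|^2s_{J,m}^2$ and $f_m^2+q_m\lesssim\|J_m\|^2s_{Q,m}^2$.

Up to constants, and with the index $m$ suppressed, LLC's rates are built from
$$\eta_Q=\rho^2\Big(\frac{\|Q\|\max_{n\ne m}s_{J,n}\|Q_n\|}{\sigma(Q)\max_{n\ne m}s_{J,n}\sigma(Q_n)}\Big)^4,\qquad\Delta_R=\frac{(f^4+pqg^2)\eta_J+pqf^2/T+p^2\|R\|^{-4}+p^2q/T}{\sigma^4(R)\|C\|^4},$$
their transposed versions $\eta_J,\Delta_C$, and
$$\Delta_{G,m}=(p\wedge q)+f^2(\Delta_R+\Delta_C)+pq(\eta_Q+\eta_J)+\min\Big\{\frac{q(1+p\Delta_R)}{\|C\|^2},\frac{p(1+q\Delta_C)}{\|R\|^2}\Big\}.$$
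They are
$$\Delta_G=\max_m\Delta_{G,m}+\max_m\frac{\Delta_{G,m}}{S_m}\max_mS_m,\qquad\Delta_{K,m}=\frac{\Delta_Gg_m^2}{S_{m_0}^2}+\frac{p_mq_m}{TS_{m_0}}.$$
Given matrices $H_Q,H_J$ not depending on $t$, the targets are
$$G_t^*=H_Q'(Q_{m_0}'Q_{m_0})^{1/2}G_t(J_{m_0}'J_{m_0})^{1/2}H_J,$$
$$Q_m^*=Q_m(Q_{m_0}'Q_{m_0})^{-1/2}H_Q,\qquad J_m^*=J_m(J_{m_0}'J_{m_0})^{-1/2}H_J.$$

LLC's Theorem 8 assumes (IC1), (E1), (E2), (F1), (L1), (L2), (R2) and (S1), together with $\eta_{Q,m},\eta_{J,m}\to0$, $\Delta_{G,m}=o(S_m)$ and $S_{m_0}\lesssim S_m$. It asserts that, for some asymptotically orthogonal $H_Q,H_J$,
$$\|\hat G_t-G_t^*\|_F^2=O_P(\Delta_G),\qquad\|\tilde Q_m-Q_m^*\|_F^2+\|\tilde J_m-J_m^*\|_F^2=O_P(\Delta_{K,m}).\tag{4.1}$$

**Proposition 1.** *Both claims in (4.1) can fail under these assumptions. This happens in a model with only pervasive factors, and also in a model with i.i.d. errors.*

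To correct the statement, define
$$\beta_m=\frac{q_m^2}{\sigma^4(R_m)\|C_m\|^4}+\frac{p_m^2}{\sigma^4(C_m)\|R_m\|^4},\qquad\delta_m^2=\Delta_{R,m}+\Delta_{C,m}+\beta_m,$$
$$e_m=1+f_m\delta_m,\qquad\kappa=\max_m\frac{g_m}{\sqrt{S_m}},\qquad\tau=\kappa^2\max_m\frac{e_m}{\sqrt{S_m}}.$$

**Theorem 2 (Consistency of global loading and factor estimators).** *Assume (IC1), (E1), (E2), (F1), (L1), (L2), (R2) and (S1), and that $\max_m\delta_m\to0$ and $\tau\to0$. There are asymptotically orthogonal $H_Q,H_J$ such that, for each $m$ and $t$,*
$$\|\hat G_t-G_t^*\|_F^2=O_P(\tau^2S_{m_0}),\qquad\|\tilde J_m\otimes\tilde Q_m-J_m^*\otimes Q_m^*\|_F^2=O_P(\tau^2g_m^2/S_{m_0}).$$

**Remark 1.** Theorem 2 adds a bias term $\beta_m$ and a condition number $\kappa$, whose exponent we do not claim is optimal. It assumes $\delta_m,\tau\to0$ in place of LLC's side conditions. It bounds the Kronecker product of the loadings, since their separate scales are not recovered.

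If $\kappa\asymp1$ and $f_m^2\beta_m\lesssim\Delta_{G,m}$, then $e_m^2\lesssim\Delta_{G,m}$, and the two bounds are $O(\Delta_G)$ and $O(\Delta_{K,m})$. When all factors are pervasive, $\kappa\asymp1$ and $\delta_m^2\asymp\rho^2+p_m^{-2}+q_m^{-2}$, so $\delta_m,\tau\to0$ automatically. LLC's orders are then obtained whenever $p_m\vee q_m\lesssim(p_m\wedge q_m)^2$ for all $m$.

# Supplementary Materials

## A Proof of Theorems

The proof of Theorem 1 uses only Lemmas 1 and 2 of Appendix B. We drop the index $m$ when one group is involved. All inverses below exist with probability tending to one.

***Proof of Theorem 1.*** Let $a=p^{\gamma_r/2}$, $b=p^{\gamma_r^{(m)}/2}$, $w=\sqrt{p/q}$ and $\varepsilon=w/\sqrt T$, so that $\nu=b^2/a^2$. The errors will be measured by
$$x=\rho b\sqrt{\bar\nu}+\varepsilon,\qquad y=\frac{ax}b+\varepsilon+\frac1{qb},\qquad z=x+y+q^{-1/2},\qquad\zeta=\max_m\frac{z_m}{a_m}.$$
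By (R1), $w=o(a\wedge b)$. Hence $\varepsilon\lesssim\rho b$, and (R1) gives $x=o(a\wedge b^2/a)$. It follows that $z=o(a\wedge b)$ and $\zeta\to0$. Substituting the definitions gives
$$x^2/a^2\lesssim\eta_{1m},\quad y^2/b^2\lesssim\eta_{2m},\quad z^2/b^2\lesssim\eta_{3m},\quad\zeta^2\lesssim\eta_\alpha,\quad y\lesssim\rho a\sqrt{\bar\nu}+w,\tag{A.1}$$
where the last bound uses $\rho a/b\to0$.

By Lemma 1(iii) and (S1), the eigenvalues of $\Gamma$ and of $\Gamma_m=\langle\alpha_t^{(m)}\rangle^{\otimes2}$ are of order one. Put
$$\mathsf G=\Gamma^{-1/2}\langle\alpha_t\rangle,\quad\mathsf F=\Gamma_m^{-1/2}\langle\alpha_t^{(m)}\rangle,\quad A=A_{1m}\Gamma^{1/2},\quad B=A_{2m}\Gamma_m^{1/2},\quad N=\langle q^{-1}M_pE_t1_q\rangle.$$
The singular values of $A$ and $B$ are of orders $a$ and $b$. By (IC1) and (IC2),
$$X=A\mathsf G+B\mathsf F+N,\qquad\mathsf G\mathsf G'=I,\quad\mathsf F\mathsf F'=I,\quad\mathsf G\mathsf F'=0.$$
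Since $\sqrt q\,N$ is a noise matrix in the sense of Lemma 1, that lemma gives $\|\mathsf F_m\mathsf F_n'\|\lesssim\rho$ for $m\ne n$ and, for all $m,n$,
$$\|N_m\mathsf G'\|+\|N_m\mathsf F_n'\|\lesssim\varepsilon_m,\qquad\|N_mX_n'\|\lesssim\varepsilon_m(a_n+b_n)+\mathbf 1\{m=n\}/q_m.\tag{A.2}$$

*Step 1: global loadings.* The columns of $\hat U=\hat A_{1m}$ are leading left singular vectors of the block row $(X_mX_n')_{n\ne m}$. Write this matrix as $A_mW+E$, with $W=(\mathsf GX_n')_{n\ne m}$. As $\mathsf GX_n'=A_n'+\mathsf GN_n'$, we have $\sigma(W)\gtrsim\max_{n\ne m}a_n$. By (A.2), the $n$th block of $E$ satisfies
$$\|(B_m\mathsf F_m+N_m)X_n'\|\lesssim b_m(\rho b_n+\varepsilon_n)+\varepsilon_m(a_n+b_n)\lesssim\rho b_mb_n+\varepsilon_ma_n\le a_nx_m.$$
Lemma 2, with $H_1=\check A_1'\hat U$, yields
$$\|P_{\hat U}^\perp A\|\lesssim x,\qquad\|\hat U-\check A_1H_1\|\lesssim x/a\to0.\tag{A.3}$$
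This proves (a).

*Step 2: local loadings.* Let $P=P_{\hat U}^\perp$. By (S1), (A.3) and Lemma 2(ii), $\sigma(P\check A_2)\gtrsim1$. The columns of $\hat V=\hat A_{2m}$ are leading left singular vectors of $XX'P=BW+E$, where
$$W=B'P+\mathsf FN'P,\qquad E=A(A'P+\mathsf GN'P)+NX'P.$$
Here $\sigma(W)\gtrsim b$, and $\|E\|\lesssim ax+b\varepsilon+1/q=by$ by (A.2) and (A.3). Lemma 2, with $H_2=\check A_2'\hat V$, yields
$$\|P_{\hat V}^\perp B\|\lesssim y,\qquad\|\hat V-\check A_2H_2\|\lesssim y/b\to0.\tag{A.4}$$
This proves the first part of (b). It also gives $\sigma(P\hat V)\gtrsim1$. So by (3.1), $L=L(\hat U,\hat V)$ is a bounded matrix times $(\hat U,\hat V)'$.

*Step 3: group series.* Decompose the data along the estimated spaces:
$$X=P_{\hat U}A\mathsf G+P_{\hat V}B\mathsf F+D,\qquad D=P_{\hat U}^\perp A\mathsf G+P_{\hat V}^\perp B\mathsf F+N.$$
With $\Psi=I-\hat VL$, (3.1) gives the exact identities
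$$LX=\hat V'B\mathsf F+LD,\qquad\Psi X=P_{\hat U}A\mathsf G+\Psi D.\tag{A.5}$$
Lemma 1(i) gives $|(\check A_1,\check A_2)'N|_t\lesssim q^{-1/2}$ and $|N|_t\lesssim w$. By (A.3) and (A.4), therefore,
$$|(\hat U,\hat V)'D|_t\lesssim x+y+q^{-1/2}+(x/a+y/b)w\lesssim z.$$
Thus $|LD|_t\lesssim z$ and $|\hat U'\Psi D|_t\lesssim z$.

The first identity in (A.5) now shows that $\hat\alpha_t^{(m)}$ is within $O_P(z)$ of $H_2'(A_2'A_2)^{1/2}\alpha_t^{(m)}$. By Lemma 2(ii), replacing $H_2'$ with $H_2^{-1}$ costs $O_P(y^2/b)=O_P(z)$. This completes (b).

The second identity gives $Z_m=\hat U'A\mathsf G+\hat U'\Psi D$, where $\sigma(\hat U'A)\gtrsim a$. So $Z_m$ has the same row space as a matrix $\mathsf G+\Theta_m$ with $|\Theta_m|_t\lesssim\zeta$.

*Step 4: pooling.* The matrix $\hat{\mathsf G}=\langle\hat\alpha_t\rangle$ solves
$$\Lambda\hat{\mathsf G}=\hat{\mathsf G}\,M^{-1}\sum_m(\mathsf G+\Theta_m)^+(\mathsf G+\Theta_m),$$
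where $\Lambda$ is the diagonal matrix of the $r_1$ leading eigenvalues. Each summand is a projector of rank $r_1$, so these eigenvalues are at least $1/M$. Hence
$$\hat{\mathsf G}=\sum_mK_m(\mathsf G+\Theta_m),\qquad\|K_m\|\le\|(\mathsf G+\Theta_m)^+\|\lesssim1.$$
Let $H_\alpha=\mathsf G\hat{\mathsf G}'$. Multiplying on the right by $I-\mathsf G'\mathsf G$, and using $|\mathsf G|_t\lesssim1$, we get
$$\Theta:=\hat{\mathsf G}-H_\alpha'\mathsf G=\sum_mK_m(\Theta_m-\Theta_m\mathsf G'\mathsf G),\qquad|\Theta|_t\lesssim\zeta.$$
By Lemma 2(ii), $H_\alpha$ is asymptotically orthogonal and $\|H_\alpha^{-1}-H_\alpha'\|\lesssim\zeta^2$. The first part of (c) follows.

*Step 5: refitting.* Since $\tilde A_{1m}=\Psi X\hat{\mathsf G}'$, (A.5) gives
$$\tilde A_{1m}-AH_\alpha=(\Psi D\mathsf G'-P_{\hat U}^\perp A)H_\alpha+\Psi D\Theta'.$$
Here $\|D\mathsf G'\|=\|P_{\hat U}^\perp A+N\mathsf G'\|\lesssim x$ and $\|D\|\lesssim x+y+w$. The error is therefore $O_P(x+(y+w)\zeta)$, and (A.1) completes (c). $\square$

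***Proof of Proposition 1.*** Take $M=2$, $m_0=1$, $p_m=p$ even, $q_m=q=p^6$, $k_c=3$, and all other common ranks equal to one. All factor entries are i.i.d. $N(0,1)$. The errors are independent centred Gaussians, with variance $2+h$ in the upper half of the rows and $2-h$ in the lower half. Let $\Sigma$ be the diagonal matrix of these row variances.

Choose a unit vector $v\perp1_{p/2}$, and put $u=(v',v')'/\sqrt2$ and $r=(v',-v')'/\sqrt2$. Then $\Sigma u=2u+hr$ and $\Sigma r=2r+hu$. Take orthonormal $j_1,\dots,j_4\perp1_q$, and put $\mathcal J=(j_1,j_2,j_3)$ and $c=(j_1+j_4)/\sqrt2$. Set
$$Q_m=\sqrt p\,u,\quad R_m=\sqrt p\,r,\quad C_m=\sqrt q\,c,\quad J_m=\mathcal J\Lambda_m,\quad v_a^{(m)}=u,\quad v_b^{(m)}=j_1.$$
The two models are:

- (i) $h=1$ and $\Lambda_1=\Lambda_2=p^3I$;
- (ii) $h=0$, $\Lambda_1=\operatorname{diag}(p^3,p^3,p^2)$ and $\Lambda_2=\operatorname{diag}(p^3,p^2,p^2)$.

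In both, $S_1=S_2\ge p^5$ and $f_m^2=g_m^2=p^7$. If $T$ grows fast enough with $p$, then all the assumptions hold, $\Delta_G\asymp p$ and $\Delta_{K,m}\to0$.

The second claim of (4.1) fails because $\|\tilde Q_1\|_F=\|\tilde J_1\|_F$, whereas $\|Q_1^*\|_F\to1$ and $\|J_1^*\|_F\to\sqrt3$.

For the first claim, fix $p$ and let $T\to\infty$. By the law of large numbers, the spans of $\hat Q_m$ and $\hat J_m$ converge to those of $u$ and $\mathcal J$. The matrices defining $\hat C_m$ and $\hat R_m$ converge to
$$pq\,cc'+\text{const}\cdot M_q\qquad\text{and}\qquad\tfrac12pq\,rr'+(q-4)M_p\Sigma M_p.$$
Their leading eigenvectors are proportional to $c$ and $r+\lambda u$, where $p\lambda\to2h$ as $p\to\infty$. Up to an orthogonal transformation not depending on $t$, the vector $\operatorname{vec}(\hat Q_m'\check Y_{G,t}^{(m)}\hat J_m)$ therefore converges to $z_{tm}=\sqrt p\,\Lambda_mG_t'+\xi_{tm}$, where
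$$\xi_{tm}=\mathcal J'E_t^{(m)\prime}u-\lambda\big(\sqrt{pq}\,F_t^{(m)}+r'E_t^{(m)}c\big)\mathcal J'c.$$
The $\xi_{tm}$ are i.i.d. Gaussian and independent of $\{G_t\}$, with covariance $\operatorname{diag}(\omega,2,2)$. In model (i), $\omega\asymp p^5$.

Since $k_r=1$, the map $\mathcal K$ is the identity in the alignment step. Thus, for an orthogonal $O$,
$$2\hat G_t'=O(z_{t1}+\Xi z_{t2})+o_P(1),\qquad\Xi=p\Lambda_1\Lambda_2\{p\Lambda_2^2+\operatorname{diag}(\omega,2,2)\}^{-1}.$$
In model (ii), $\Xi_{22}\asymp p$. So in either model, some coordinate of $\xi_{t1}+\Xi\xi_{t2}$ has variance at least of order $p^2$.

Let $T$ grow so fast that the $o_P(1)$ term still vanishes for $t\le4$ as $p\to\infty$. Choose a unit vector $\theta\in\mathbb R^4$, depending only on $G_1,\dots,G_4$, with $\sum_t\theta_tG_t=0$. Conditioning on $\{G_t\}$ shows that $\|\sum_t\theta_t\hat G_t\|^2\ge p^{3/2}$ with probability tending to one. But $\sum_t\theta_tG_t^*=0$ for every $H_Q,H_J$, so (4.1) would make this quantity $O_P(p)$. $\square$

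***Proof of Theorem 2.*** The denominators in $\Delta_R,\Delta_C,\beta$ are at most $f^4$, and $f^2,g^2\lesssim pq$. Together with $\delta\to0$, this gives
$$\eta_Q+\eta_J\lesssim\delta^2,\qquad g^2(\eta_Q+\eta_J)+pq/T\lesssim e^2,\qquad p+q\lesssim f^2.\tag{A.6}$$
By (IC1), $\check Y_t=QG_tJ'+RF_tC'+\check E_t$, with $\check E_t=M_pE_tM_q$. Now let $\mathsf G=\langle\operatorname{vec}G_t\rangle$ and $\mathsf F=\langle\operatorname{vec}F_t\rangle$. Their singular values are of order one by Lemma 1(iii) and (S1). Since the coordinates of a $\mathcal G_T$ series are i.i.d. processes, $\mathbb E\,\mathsf G\mathsf G'=c_TI$ with $c_T\asymp1$.

*Step 1: global loadings.* By Lemma 1 and (R2), for $n\ne m$,
$$\big\|\langle\check Y_t^{(m)}v_b^{(m)}\rangle\langle\check Y_t^{(n)}v_b^{(n)}\rangle'-c_T(v_b^{(m)\prime}J_mJ_n'v_b^{(n)})Q_mQ_n'\big\|\lesssim\rho\,s_{J,m}s_{J,n}\|Q_m\|\|Q_n\|.$$
Lemma 2 applied to the block row, together with (L2), gives $\|P_{\hat Q}^\perp\check Q\|^2\lesssim\eta_Q$. By symmetry, $\|P_{\hat J}^\perp\check J\|^2\lesssim\eta_J$.

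*Step 2: local loadings.* Let $P=P_{\hat J}^\perp$. Split $\langle\check Y_tP\rangle=W_G+W_F+W_E$ into its global, local and error parts. Then $\|W_G\|\lesssim g\sqrt{\eta_J}$ and $\|W_F\|\lesssim f$, while $\|W_E\|^2\lesssim q+p/T$ by Lemma 3. By Lemma 1(ii),
$$\|W_EW_F'\|=\Big\|\sum_{i,j}\Big(T^{-1}\sum_tF_{t,ij}\check E_t\Big)PC_{\cdot j}R_{\cdot i}'\Big\|\lesssim f\sqrt{pq/T}.$$
Also $W_FW_F'=R\Omega R'$, where $\Omega=T^{-1}\sum_tF_tC'PCF_t'$ satisfies $\sigma(\Omega)\ge\sigma^2(\mathsf F)\|PC\|_F^2\gtrsim\|C\|^2$ by (S1) and Step 1. Lemma 2 gives
$$\|P_{\hat R}^\perp\check R\|\lesssim\frac{g\sqrt{pq\,\eta_J}+f\sqrt{pq/T}+q+p/T}{\sigma^2(R)\|C\|^2}\lesssim\delta.$$
By symmetry, $\|P_{\hat C}^\perp\check C\|\lesssim\delta$. By (S1), $L=L(\hat Q,\hat R)$ is a bounded matrix times $(\hat Q,\hat R)'$.

*Step 3: group series.* Put
$$X=\langle\operatorname{vec}\check Y_t\rangle,\qquad N=\langle\operatorname{vec}\check E_t\rangle,\qquad A=J\otimes Q,\qquad B=C\otimes R,$$
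$$\hat U=\hat J\otimes\hat Q,\qquad\hat V=\hat C\otimes\hat R,\qquad\Psi=I-\hat C\hat C'\otimes\hat RL.$$
Again $\Psi\hat U=\hat U$ and $\Psi\hat V=0$, so the second identity in (A.5) holds. By Steps 1 and 2, Lemma 3 and (A.6), the norms of $P_{\hat U}^\perp A$, $P_{\hat V}^\perp B$ and $N$ are all $O_P(e)$. At time $t$, Lemmas 1(i), 2(ii) and 3 give
$$\|\hat U'\Psi\operatorname{vec}\check E_t\|\lesssim\|(\hat Q,\hat R)'\check E_t(\hat J,\hat C)\|\lesssim1+\delta\|E_t\|\lesssim e.$$
With $K=\hat U'A$, it follows that
$$\|\Psi X-A\mathsf G\|\lesssim e,\qquad|Z_G-K\mathsf G|_t\lesssim e.\tag{A.7}$$
Here $K$ is a Kronecker product with $\|K\|\le g$ and $\sigma(K)\gtrsim\sqrt S$. As $e=o(\sqrt S)$, we have $\|Z_G^+\|\lesssim S^{-1/2}$ and $|Z_G|_t\lesssim g$.

*Step 4: pooling.* Write $0$ for the index $m_0$. Take $H_Q=\check Q_0'\hat Q_0$ and $H_J=\check J_0'\hat J_0$, which are asymptotically orthogonal by Step 1. Then $K_0\mathsf G=\langle\operatorname{vec}G_t^*\rangle$ exactly. The matrix $\Xi_m=K_0K_m^{-1}$ is a Kronecker product, and for every $m$, including $m_0$,
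$$|\Xi_mZ_{G,m}-K_0\mathsf G|_t\lesssim g_0e_m/\sqrt{S_m}\le\tau\sqrt{S_0}/\kappa.$$
For any matrix $W$ and any Kronecker product $\Xi$, the triangle inequality gives
$$\|\mathcal K(W)-\Xi\|_F\le2\|W-\Xi\|_F.\tag{A.8}$$
Consequently
$$\|\mathcal K(Z_{G,0}Z_{G,m}^+)-\Xi_m\|\lesssim\|(Z_{G,0}-\Xi_mZ_{G,m})Z_{G,m}^+\|\lesssim\frac{\tau\sqrt{S_0}}{\kappa\sqrt{S_m}}.$$
Multiply by $|Z_{G,m}|_t\lesssim\kappa\sqrt{S_m}$ and average over $m$. For $\hat{\mathsf G}=\langle\operatorname{vec}\hat G_t\rangle$ we obtain $|\hat{\mathsf G}-K_0\mathsf G|_t\lesssim\tau\sqrt{S_0}$, which gives the first claim. Since $\tau\to0$, also $\|\hat{\mathsf G}^+\|\lesssim S_0^{-1/2}$.

*Step 5: refitting.* Let
$$K_*=H_J^{-1}(J_0'J_0)^{1/2}\otimes H_Q^{-1}(Q_0'Q_0)^{1/2},$$
so that $J_m^*\otimes Q_m^*=A_mK_*^{-1}$. By Lemma 2(ii) and (A.6), $\|K_*-K_0\|\lesssim g_0(\eta_{Q,0}+\eta_{J,0})\lesssim e_0$. Hence $\|\hat{\mathsf G}-K_*\mathsf G\|\lesssim\tau\sqrt{S_0}$, and (A.7) gives
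$$\|\Psi_mX_m-A_mK_*^{-1}\hat{\mathsf G}\|\lesssim e_m+g_m\tau\lesssim g_m\tau.$$
Multiplying by $\hat{\mathsf G}^+$ and applying (A.8) proves the second claim. $\square$

## B Auxiliary Results and Proofs

A *factor matrix* is $\mathsf F=\langle w_t\rangle$, where $\{w_t\}\in\mathcal G_T$ has fixed dimension, has memory parameters at most $d_\star$, and is independent of the errors. A *noise matrix* is $N=\langle K\operatorname{vec}E_t^{(m)}\rangle$, with $K$ non-random and $\|K\|\le1$.

**Lemma 1 (Sample moments).** *Assume (E1) and (E2). Let $\mathsf F,\tilde{\mathsf F}$ be factor matrices, and let $N,\tilde N$ be noise matrices with $k,\tilde k$ rows. Then:*

*(i) $|\mathsf F|_t\lesssim1$, $|N|_t\lesssim\sqrt k$ and $\|\mathbb E\,NN'\|\lesssim1$;*

*(ii) $\|N\mathsf F'\|\lesssim\sqrt{k/T}$ and $\|N\tilde N'-\mathbb E\,N\tilde N'\|\lesssim\sqrt{k\tilde k/T}$;*

*(iii) $\|\mathsf F\tilde{\mathsf F}'-\mathbb E\,\mathsf F\tilde{\mathsf F}'\|\lesssim\rho$ if $\tilde{\mathsf F}$ equals $\mathsf F$ or is independent of it.*

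***Proof of Lemma 1.*** Let $\xi$ have independent centred entries with bounded fourth moments. The variables $\xi_i\xi_j$, $i\le j$, are uncorrelated and have bounded variances. So for $T$-vectors $u=\Phi\xi$ and $\tilde u=\tilde\Phi\xi$,
$$\operatorname{Var}(u'\tilde u)\lesssim\|\Phi'\tilde\Phi\|_F^2\le\min\big\{\|\Phi\|^2\|\tilde\Phi\|_F^2,\ \|\Phi\Phi'\|_F\|\tilde\Phi\tilde\Phi'\|_F\big\}.\tag{B.1}$$
This extends to infinite $\xi$, because sums with square-summable coefficients converge in $L^4$. Each pair of rows occurring in (ii) or (iii), multiplied by $\sqrt T$, has the law of such a pair $u,\tilde u$.

Each component of the errors is obtained from its innovations by an $\ell_1$-bounded filter in time and a bounded linear map across entries. The whole error array is thus the image of its innovations under an operator of bounded norm. This gives $\|\mathbb E\,NN'\|\lesssim1$. For a row of $\sqrt T\,N$, it gives $\|\Phi\|\lesssim1$ and hence $\|\Phi\|_F^2\lesssim T$.

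For a row of $\sqrt T\,\mathsf F$, put $d=d_\star\vee\frac18$, which leaves $R(T,\cdot)$ unchanged. All segments satisfy $|\psi_j(w)|\lesssim(1+w)^{d-1}$. With $h=|t-s|$,
$$|(\Phi\Phi')_{ts}|\lesssim(1+h)^{d-1}\sum_{w\le h}(1+w)^{d-1}+\sum_{w>h}w^{2d-2}\lesssim(1+h)^{2d-1}.$$
Hence $\|\Phi\|_F^2\lesssim T$ and $\|\Phi\Phi'\|_F^2\lesssim T\sum_{h=1}^Th^{4d-2}\lesssim T^2\rho^2$.

All entries of $\sqrt T\,N$ and $\sqrt T\,\mathsf F$ therefore have bounded variance. By (B.1), each entry in (ii) has variance $O(1/T)$, and each entry in (iii) has variance $O(\rho^2)$. Summing over entries and applying Markov's inequality proves the remaining claims. $\square$

The next lemma is standard. Part (i) is the projection inequality credited in Section 1, and part (ii) is close to LLC's Lemma 4.

**Lemma 2 (Singular subspaces).** *Let $U,\hat U$ have $r$ orthonormal columns, and put $H=U'\hat U$ and $s=\|P_{\hat U}^\perp U\|$.*

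*(i) Suppose $\hat U$ consists of leading left singular vectors of $AW+E$, where $A$ has $r$ columns with the same span as $U$, and $W$ has rank $r$. Then*
$$s\,\sigma(A)\le\|P_{\hat U}^\perp A\|\le2\|E\|/\sigma(W).$$

*(ii) We have $\|\hat U-UH\|=s$, $\|H'H-I\|=s^2$ and $\|P_{\hat U}-P_U\|\le2s$. If $s\le1/2$, then $\|H^{-1}-H'\|\le2s^2$.*

***Proof of Lemma 2.*** (i) Since $AW$ has rank $r$, the Eckart–Young theorem gives $\|P_{\hat U}^\perp(AW+E)\|\le\|E\|$. So $\|P_{\hat U}^\perp AW\|\le2\|E\|$, which gives the second inequality. The first follows from $A=U(U'A)$.

(ii) The Gram matrices of $P_{\hat U}^\perp U$ and of $\hat U-UH=P_U^\perp\hat U$ are $I-HH'$ and $I-H'H$. These have the same eigenvalues, which proves the two equalities. The remaining claims follow from $P_{\hat U}-P_U=P_{\hat U}P_U^\perp-P_{\hat U}^\perp P_U$ and $H^{-1}-H'=(I-H'H)H^{-1}$. $\square$

The last lemma is used only for Theorem 2.

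**Lemma 3 (Norms of the errors).** *Under (E1) and (E2), for each group,*
$$\|E_t\|^2\lesssim p+q,\qquad\|\langle E_t\rangle\|^2\lesssim q+p/T,\qquad\|\langle\operatorname{vec}E_t\rangle\|^2\lesssim1+pq/T.$$

***Proof of Lemma 3.*** Latała (2005) proves that a matrix with independent centred entries satisfies
$$\mathbb E\|(\xi_{ij})\|\le C\Big\{\max_i\Big(\sum_j\mathbb E\xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E\xi_{ij}^4\Big)^{1/4}\Big\}$$
for a universal constant $C$. For an $n_1\times n_2$ matrix with bounded fourth moments, this is $O(\sqrt{n_1}+\sqrt{n_2})$.

Apply this to each lag of the filter defining $\Sigma_\epsilon\circ\epsilon_t$, arranged as a $p\times q$, $p\times qT$ or $pq\times T$ matrix. Summing over the lags with the $\ell_1$ bound gives the three estimates for that component. The other two components of $E_t$ have bounded expected squared Frobenius norm, so they contribute $O_P(1)$ in each case. $\square$
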